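\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{mypro}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}
\newcommand{\bbe}{\bm\beta}
\newcommand{\bB}{\bm B}
\newcommand{\bG}{\bm G}
\newcommand{\bI}{\bm I}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bR}{\bm R}

\title{Phase Transitions for Fixed Scenes in Narrowband Frequency Agile Radar with Many Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By analogy with Gaussian matrices, a frequency agile radar (FAR) with $M$ carrier frequencies is predicted to need about $2MK$ pulses for block sparse recovery of $K$ extended targets. We prove this prediction for a large class of deterministic scenes and disprove it for clutter. We use the noiseless, on-grid, narrowband model with $N\to\infty$ Doppler bins, in which only the frequency code and the selection of pulses are random. We assume that no frequency carries more than a fraction $N^{-\delta}$ of the normalized echo energy, for a fixed $\delta>0$; in particular $M\ge N^\delta$. If the equation $q_1+q_2=q_3+q_4$ has at most $K^3N^{-\delta}$ solutions in the occupied Doppler bins, then $\ell_{2,1}$ minimization has a sharp phase transition at $2MK$ pulses. No Doppler support does better, and a support with $\eta K^3$ solutions needs at least $(2+\eta/200-o(1))MK$ pulses. A contiguous clutter band of $K\ge N^\delta$ bins needs at least $(\pi/(4-\pi)-o(1))MK\approx3.66MK$ pulses, and $O(MK/\delta)$ pulses suffice for it.
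\end{abstract}

\section{Introduction}

A frequency agile radar (FAR) draws the carrier of each pulse at random from $M$ frequencies. Coherent processing of $N$ such pulses gives the range resolution of the whole band, and the randomness makes the waveform hard to jam \cite{axelsson}. The price is that at most $N$ samples must determine $MN$ range-Doppler cells. Compressed sensing makes this possible for sparse scenes \cite{huang}. An extended target fills many range cells at one Doppler frequency. A scene with $K$ such targets is therefore block sparse, and the natural decoder is $\ell_{2,1}$ minimization \cite{eldar,wang}.

A designer needs to know how many pulses this decoder requires. Coherence arguments guarantee recovery of order $N/(M\log MN)$ targets drawn from a random model \cite{wang}. Li, Huang, Xu, Liu and Eldar \cite{li} proposed a much more precise answer. Using the theory of \cite{almt}, they computed a phase transition curve for Gaussian matrices, whose leading term for large $M$ is $2MK$, and they found that it fits simulations of FAR. The factor two for long blocks appears earlier, for Gaussian matrices, in \cite{sph}. As \cite{li} points out, nothing in the Gaussian theory applies to the FAR matrix, which has only one random frequency per row.

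Agreement between structured and Gaussian matrices has often been observed \cite{dt}, and parts of it have since been proved. Universality is known for message passing and for strongly convex regression with randomly signed designs \cite{wzf,dsl}. Chen \emph{et al.} \cite{chen} recently proved the Gaussian threshold for exact $\ell_1$ recovery with partial Fourier and other matrices, in proportional dimensions, for a uniformly random support with independent random phases. For multichannel problems, average-case sufficient conditions are given in \cite{er,hb}. These results rely on random signs or random signals. The Gaussian theory, in contrast, holds for each fixed signal, and this is what a radar needs, since it can randomize its waveform but not the scene. The standard guarantees for a fixed signal and random Fourier samples \cite{crt,cp} lose a factor $\log N$, so they cannot identify a threshold such as $2MK$.

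In this paper the scene is deterministic and the number of frequencies is large. We assume that the echo energy is spread over at least $N^\delta$ frequencies, and we work in the narrowband model. The validity of the Gaussian curve then depends on the additive structure of the occupied Doppler bins. Our main contributions are the following.
\begin{itemize}
\item If the normalized additive energy $\eta$ of the Doppler support is at most $N^{-\delta}$, block sparse recovery has a sharp transition at $2MK$ pulses (Proposition~\ref{pro:main}). A radar that uses all its pulses thus recovers such scenes up to $K\approx N/(2M)$, with no logarithmic loss. We know of no earlier proof of a Gaussian threshold for Fourier sampling, at a bounded number of samples per unknown, with both the support and the phases fixed.
\item The count $2MK$ is a lower bound for every Doppler support, and it is strictly too small whenever $\eta$ stays away from zero (Proposition~\ref{pro:energy}).
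\item For a contiguous band of at least $N^\delta$ Doppler bins, the usual shape of clutter, the constant $2$ must be raised to at least $\pi/(4-\pi)\approx3.66$. A constant depending only on $\delta$ still suffices (Proposition~\ref{pro:clutter}).
\end{itemize}

Section~\ref{sec:model} gives the signal model, and Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:reduce} reduces recovery to a question about a single frequency. Section~\ref{sec:far} states and discusses the phase transitions, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

We write $j=\sqrt{-1}$, $e(x)=e^{j2\pi x}$ and $\Z_N=\Z/N\Z$. Vectors and matrices are boldface, $(\cdot)^H$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or operator norm. The symbol $\E_t$ denotes the average over $t\in\Z_N$ with everything else held fixed. All limits are taken as $N\to\infty$. The scene and the radar parameters may vary with $N$, whereas $\delta,\epsilon\in(0,1)$ are fixed. ``With high probability'' means with probability tending to one along every sequence that satisfies the hypotheses. Constants $c,C>0$ may depend on $\delta$ and $\epsilon$ only.

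\section{FAR Signal Model}\label{sec:model}

\subsection{Radar Model}

We use the discrete model of \cite{huang,wang,li} for one coarse range bin. Pulse $t\in\Z_N$ has carrier $f_c+\nu_t\Delta f$, where the codes $\nu_t$ are independent and uniform on $\Z_M$. Let $x_{p,q}$ be the scattering coefficient in range cell $p\in\Z_M$ and Doppler bin $q\in\Z_N$. The noiseless echo is
\begin{equation}\label{eq:echo}
y_t=\sum_{p,q}x_{p,q}\,e\Big(\frac{p\nu_t}{M}+\frac{qt}{N}\Big).
\end{equation}
In \cite{li} the Doppler phase has the further factor $1+\nu_t\Delta f/f_c$. We replace it by one, as in the analysis of \cite{huang}. All our results concern this narrowband model.

Each pulse is retained independently with probability $n/N$, where $0<n\le N$. The case $n=N$ is the radar with all its pulses. Let $\Omega_\nu$ be the set of retained pulses with code $\nu$, and put $m=n/M$. Each $\Omega_\nu$ contains every $t$ independently with probability $m/N$. Different sets $\Omega_\nu$ are disjoint, and hence dependent. Adding pulses cannot destroy recovery, so the results of Section~\ref{sec:far} also hold when exactly $n$ pulses are chosen uniformly.

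\subsection{Signal Model in Matrix Form}

Let $\bm x_q=(x_{p,q})_p\in\C^M$ be the range profile in bin $q$. The Doppler support is $S=\{q:\bm x_q\ne\bm0\}$, and $K=|S|\geq1$. Put $\chi_q(t)=e(qt/N)$ and $h_{\nu,q}=\sum_px_{p,q}e(p\nu/M)$. Then \eqref{eq:echo} splits into $M$ partial Fourier systems,
\begin{equation}\label{eq:split}
y_t=\sum_qh_{\nu,q}\,\chi_q(t),\qquad t\in\Omega_\nu ,
\end{equation}
and $\sum_\nu|h_{\nu,q}|^2=M\|\bm x_q\|^2$. Define
\[
\ba(t)=\big(\overline{\chi_k(t)}\big)_{k\in S}\in\C^K,\qquad
\bG_\nu=\sum_{t\in\Omega_\nu}\ba(t)\ba(t)^H .
\]
We have $\|\ba(t)\|^2=K$ and $\E_t\,\ba(t)\ba(t)^H=\bI$. Also $\E_t\,\ba(t)\chi_q(t)=\bm0$ for $q\notin S$.

The normalized response of target $k\in S$ is $u_{\nu,k}=h_{\nu,k}/(\sqrt M\|\bm x_k\|)$, so that
\begin{equation}\label{eq:unit}
\sum_\nu|u_{\nu,k}|^2=1 .
\end{equation}
Let $\bu_\nu=(u_{\nu,k})_{k\in S}$. Two numbers describe the scene:
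\begin{equation}\label{eq:mueta}
\mu=\frac1K\max_\nu\|\bu_\nu\|^2,\qquad
\eta=\frac{\#\{(q_1,q_2,q_3,q_4)\in S^4:\ q_1+q_2=q_3+q_4\text{ in }\Z_N\}}{K^3}.
\end{equation}
The \emph{spectral concentration} $\mu\in[1/M,1]$ is the largest share of the normalized echo energy at one frequency. The \emph{normalized additive energy} $\eta$ lies in $[1/K,1]$.

\section{Preliminaries on Compressed Sensing}\label{sec:pre}

\subsection{Block Sparse Recovery}

Block sparse recovery minimizes $\sum_q\|\bm x_q'\|$ over all $\bm x'$ that reproduce the retained echoes. It \emph{succeeds} if $\bm x$ is the unique minimizer, and \emph{fails} otherwise. We use the standard dual certificate.

\begin{lemma}\label{lem:dual}
For $\bm z_\nu\in\C^{\Omega_\nu}$, put $v_{\nu,q}=\sum_{t\in\Omega_\nu}z_\nu(t)\overline{\chi_q(t)}$. The scene is a minimizer if and only if some choice of the $\bm z_\nu$ gives
\begin{equation}\label{eq:dual}
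v_{\nu,k}=u_{\nu,k}\quad(k\in S,\ \nu\in\Z_M),\qquad \sum_\nu|v_{\nu,q}|^2\le1\quad(q\notin S).
\end{equation}
Recovery succeeds if, in addition, these inequalities are strict and every $\bG_\nu$ is invertible.
\end{lemma}
\begin{proof}
Condition \eqref{eq:dual} says that a subgradient of the objective lies in the row space of \eqref{eq:split}. Strict inequalities force every minimizer to vanish outside $S$, and invertibility then determines it.
\end{proof}

\subsection{The Gaussian Curve}

The number of pulses predicted in \cite{li} is
\begin{equation}\label{eq:Nb}
N_b=\frac12\inf_{\tau\ge0}\Big\{K(2M+\tau^2)+(N-K)\,\E(\|\bm g\|-\tau)_+^2\Big\},
\end{equation}
where $\bm g$ is a standard Gaussian vector in $\mathbb R^{2M}$. The norm $\|\bm g\|$ concentrates near $\sqrt{2M}$. Hence $N_b=(2+o(1))MK$ when $K/N\to0$ and $M/\log(N/K)\to\infty$. The prediction depends on neither the profiles nor the locations of the targets.

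\subsection{Tools}

We use four known results.
\begin{itemize}
\item \emph{Freedman's inequality} \cite{freedman}. Let $X$ be a sum of complex martingale differences bounded by $b$, whose conditional variances sum to at most $V$. Then $\Pb(|X|\ge y)\le4\exp(-c\min\{y^2/V,y/b\})$.
\item \emph{Ville's inequality.} A nonnegative supermartingale that starts below $x$ exceeds $y$ with probability at most $x/y$.
\item \emph{The Lieb--Thirring inequality} \cite[Sec.~IX.2]{bhatia}. For $\bQ,\bm X\succeq0$ and an integer $r\ge1$, $\tr(\bQ^{1/2}\bm X\bQ^{1/2})^r\le\tr(\bQ^r\bm X^r)$.
\item \emph{Mecke's formula} \cite[Thm.~4.1]{lp}. For a uniform Poisson process $\Pi$ on $\Z_N$ of total mean $m'$, $\E\sum_{t\in\Pi}g(t,\Pi)=m'\,\E_t\E\,g(t,\Pi\cup\{t\})$, where points are counted with multiplicity.
\end{itemize}

\section{Block Sparse Recovery with Many Frequencies}\label{sec:reduce}

The constraint in \eqref{eq:dual} is a sum over frequencies, so we expect a law of large numbers. The dependence between the sets $\Omega_\nu$ costs only a factor two in the exponent. The inequality responsible is an analogue of those for random permutations in \cite{cll,bclm}.

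\begin{lemma}\label{lem:product}
Let $F_\nu\in[0,b]$ be a function of $\Omega_\nu$ and of an auxiliary random variable. Assume that the $M$ auxiliary variables are independent of each other and of all the sets. With $\sigma=\sum_\nu\E F_\nu$, we have for every $y>0$
\[
\Pb\Big(\Big|\sum_\nu F_\nu-\sigma\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{4b(\sigma+y)}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

\subsection{A Condition for Success}

Let $t_1,\dots,t_L$ be independent and uniform on $\Z_N$. A \emph{filter bank of length $L$} is a matrix $\bB\in\C^{K\times L}$, defined as a function of these times on an event $\mathcal G$, such that $\bB[\ba(t_1),\dots,\ba(t_L)]^H=\bI$. It returns the exact amplitudes of any signal with Doppler support $S$. Its \emph{leakage} from a bin $q\notin S$ is
\[
\bbe_q=\bB[\chi_q(t_1),\dots,\chi_q(t_L)]^T ,
\]
and we set $\bbe_q=\bm0$ outside $\mathcal G$.

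\begin{mypro}\label{pro:success}
Let $\mu\le N^{-\delta}$, $L\ge N^\delta$ and $m\ge(1+\epsilon)L$. Suppose that a filter bank of length $L$ has $\Pb(\mathcal G^c)\le N^{-3}$, and that for all $q\notin S$ and all deterministic unit vectors $\bw$,
\begin{align}
\E\|\bbe_q\|^2&\le1-\epsilon,\label{eq:mean}\\
\Pb\big(|\bw^H\bbe_q|>N^{\delta/4}K^{-1/2}\big)&\le N^{-3}.\label{eq:peak}
\end{align}
Then recovery succeeds with high probability.
\end{mypro}
\begin{proof}
See Appendix~\ref{app:criteria}.
\end{proof}

The profiles do not appear in \eqref{eq:mean}, and this is why the scene can be deterministic. The law of $\Omega_\nu$ is invariant under time shifts, which decorrelates the contributions of different targets. By \eqref{eq:unit}, each target then has total weight one in the sum over frequencies, whatever its profile.

\subsection{A Condition for Failure}

\begin{mypro}\label{pro:failure}
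Let $\lambda>0$ satisfy $\mu K/\lambda\to0$, and put
\begin{equation}\label{eq:sigma}
\sigma=\E\tr(\bG_0+\lambda\bI)^{-1}=\E\,\ba(0)^H(\bG_0+\lambda\bI)^{-1}\ba(0).
\end{equation}
If $\liminf\sigma>1$, then recovery fails with high probability.
\end{mypro}
\begin{proof}
See Appendix~\ref{app:criteria}.
\end{proof}

\section{Phase Transitions in FAR}\label{sec:far}

\subsection{Supports with Small Additive Energy}

The following is our main result.

\begin{mypro}\label{pro:main}
Consider any deterministic scene with $\mu\le N^{-\delta}$ and $\eta\le N^{-\delta}$. With high probability,
\begin{itemize}
\item[i)] block sparse recovery succeeds if $n\ge(2+\epsilon)MK$;
\item[ii)] block sparse recovery fails if $n\le(2-\epsilon)MK$.
\end{itemize}
\end{mypro}
\begin{proof}
See Appendix~\ref{app:main} for i). Part ii) follows from Proposition~\ref{pro:energy}.
\end{proof}

Near the threshold each frequency has only two samples per unknown. The matrices $\bG_\nu/m$ are then far from the identity, so the perturbative constructions of \cite{crt,cp} do not apply. We instead run recursive least squares, with sample weights chosen so that the leakage is a martingale up to a negligible drift. The resulting filter bank has mean leakage at most $K/(L-K)+o(1)$, which falls below one when $L/K$ exceeds two.

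\subsection{Supports with Large Additive Energy}

\begin{mypro}\label{pro:energy}
Consider any deterministic scene with $\mu\to0$ and an arbitrary Doppler support. If
\[
n\le\Big(2+\frac{\eta}{200}-\epsilon\Big)MK,
\]
then block sparse recovery fails with high probability.
\end{mypro}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

For scenes with $\mu\to0$, the threshold can therefore equal $2MK$ only if $\eta\to0$. We have not optimized the constant $200$.

\subsection{Clutter}

For a band of adjacent Doppler bins the loss is much larger.

\begin{mypro}\label{pro:clutter}
Consider any deterministic scene with $\mu\le N^{-\delta}$ and $K\ge N^\delta$. With high probability,
\begin{itemize}
\item[i)] recovery fails if $S$ contains $K_0$ consecutive bins and $n\le\big(\frac{\pi}{4-\pi}-\epsilon\big)MK_0$;
\item[ii)] recovery succeeds if $S$ consists of $K$ consecutive bins and $n\ge(C_0/\delta)MK$, where $C_0$ is an absolute constant.
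\end{itemize}
\end{mypro}
\begin{proof}
See Appendix~\ref{app:clutter}.
\end{proof}

The cause of i) is that a random code sometimes visits one frequency too rarely during a stretch of time. A band-limited echo can be exponentially large inside that stretch while staying small at all the samples. Below $\pi/(4-\pi)$ samples per bin, this growth outweighs the rarity of the stretch.

\subsection{Discussion}

The hypotheses of Proposition~\ref{pro:main} can be checked on a given scene. If each target occupies at most $k$ range cells, then $\mu\le k/M$ for all amplitudes and phases, by the Cauchy--Schwarz inequality. The profiles simulated in \cite{li} have $M$ unit entries with independent uniform phases, and they give $\mu=O(M^{-1}\log MN)$ with high probability. A Sidon set has $\eta\le2/K$, and a uniformly random support has $\E\eta=O(1/K+K/N)$.

Now take $n=N$ and $M=\lfloor N^{s}\rfloor$ for a fixed $s\in(0,1)$. For these profiles and almost all supports, the transition is at $K=(1+o(1))N/(2M)$. This proves the scaling predicted in \cite{li}, together with its constant, and it removes the logarithm from the guarantee of \cite{wang}. By Proposition~\ref{pro:clutter}, the same radar fails on a clutter band of $0.28N/M$ bins with the same profiles. A design based on \eqref{eq:Nb} should therefore not count clutter bins as if they were scattered targets.

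Neither hypothesis can simply be dropped. If all the energy is at one frequency, so that $\mu=1$, the problem is ordinary basis pursuit with $n/M$ samples, and there is no averaging over frequencies. Some rate of decay for $\eta$ is also needed, because of the Dirac comb obstruction of \cite{crt}. Let $S$ contain a subgroup of order $K_0\ge N^\delta$, and let $m\le\frac12K_0\log K_0$ and $M\to\infty$. The set $\Omega_0$ misses each residue class modulo $K_0$ independently with probability at least $K_0^{-1/2-o(1)}$. So $\bG_0$ is singular with high probability, and \eqref{eq:dual} then has no solution for generic profiles. Taking $K_0\approx K/\sqrt{\log N}$ and placing the other bins at random gives a support with $\eta\to0$ for which no bound $n=O(MK)$ suffices.

\section{Conclusion}\label{sec:conc}

We studied block sparse recovery of fixed scenes in narrowband FAR, with the echo energy spread over polynomially many frequencies. The leading term $2MK$ of the Gaussian curve is always a lower bound. It is the exact threshold when the additive energy of the Doppler support is polynomially small. It is too small when that energy is of maximal order, and for a clutter band it is too small by a factor of at least $1.82$.

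The results are asymptotic, and we report no simulations. We have not determined the exact constant for clutter, the second-order term of \eqref{eq:Nb}, or the weakest admissible rates for $\mu$ and $\eta$. Noise, off-grid targets and the wideband Doppler factor are outside our analysis.

\appendices

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

We show that positive functions $f_\nu$ satisfy
\begin{equation}\label{eq:product}
\E\prod_\nu f_\nu(\Omega_\nu)\le\prod_\nu\big(\E f_\nu(\Omega_\nu)^2\big)^{1/2}.
\end{equation}
First consider a single pulse, which lies in $\Omega_\nu$ with probability $\pi_\nu>0$, where $\sum_\nu\pi_\nu\le1$. Normalize $f_\nu$ to equal $1$ when the pulse is absent. Call its other value $x_\nu$, and put $d_\nu=\pi_\nu(x_\nu-1)$. The left side of \eqref{eq:product} is $1+\sum_\nu d_\nu$. Also $\E f_\nu^2=\psi(d_\nu,\pi_\nu)$, where $\psi(d,\pi)=1+2d+d^2/\pi$. Expanding gives
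\begin{align*}
\psi(d_1,\pi_1)\psi(d_2,\pi_2)-\psi(d_1+d_2,\pi_1+\pi_2)
&=\pi_1\pi_2\Big[\frac{(x_1-x_2)^2}{\pi_1+\pi_2}+(x_1^2-1)(x_2^2-1)\Big]\\
&\ge\pi_1\pi_2(x_1x_2-1)^2\ge0 .
\end{align*}
Merging the factors one at a time gives $\prod_\nu\psi(d_\nu,\pi_\nu)\ge\psi(\sum d_\nu,\sum\pi_\nu)\ge(1+\sum d_\nu)^2$. This is \eqref{eq:product} for one pulse.

For $N$ pulses, apply this bound to the last pulse, conditionally on the others. Each $f_\nu$ is replaced by its conditional root mean square, which depends only on the rest of $\Omega_\nu$. Induction gives \eqref{eq:product}. Auxiliary variables can be averaged out first, and by Jensen's inequality this only decreases the right side.

Consequently $\E e^{x\sum F_\nu}\le\prod_\nu(\E e^{2xF_\nu})^{1/2}$ for all real $x$. Every Chernoff bound for independent variables thus holds with half its exponent. Since $\sum_\nu\E F_\nu^2\le b\sigma$, the lemma follows from Bernstein's bound.

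\section{Proofs of Propositions~\ref{pro:success} and~\ref{pro:failure}}\label{app:criteria}

\subsection{Success}

Since $m\ge1$, we have $M\le N$. By the Chernoff bound, with high probability $|\Omega_\nu|\ge L$ for all $\nu$.

For each $\nu$ we use auxiliary randomness to produce independent uniform times $t_1,\dots,t_L$. Draw a fresh independent uniform sequence. If $|\Omega_\nu|\ge L$, relabel its distinct values by a uniformly random injection into $\Omega_\nu$. Given its size, $\Omega_\nu$ is a uniform subset, so this does not change the law of the sequence.

Also draw a uniform $\tau\in\Z_N$, and put $t_i'=t_i-\tau$ and $\bm D=\operatorname{diag}(\chi_k(\tau))_{k\in S}$. The times $t_i'$ are independent and uniform, and they are independent of $\tau$. Let $\bB$ and $\bbe_q$ be the filter bank and its leakage at the times $t_i'$.

Because $\ba(t_i)^H=\ba(t_i')^H\bm D$, the matrix $\bm D^{-1}\bB$ is a left inverse for the times $t_i$. So, with high probability, every $\bG_\nu$ is invertible. Place the weights $\bB^H\bm D\bu_\nu$ at the times $t_i$, adding them at repeated times. This defines $\bm z_\nu$, and
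\[
v_{\nu,k}=u_{\nu,k}\quad(k\in S),\qquad |v_{\nu,q}|=|\bbe_q^H\bm D\bu_\nu|\quad(q\notin S).
\]
Averaging over $\tau$ removes the cross terms. The law of $\bbe_q$ is the same for all $\nu$, so \eqref{eq:unit} gives
\begin{equation}\label{eq:identity}
\sum_\nu\E|\bbe_q^H\bm D\bu_\nu|^2=\sum_{k\in S}\E|\beta_{q,k}|^2\sum_\nu|u_{\nu,k}|^2=\E\|\bbe_q\|^2\le1-\epsilon .
\end{equation}

Put $F_{\nu,q}=\min\{|\bbe_q^H\bm D\bu_\nu|^2,N^{-\delta/2}\}$. We have $\|\bu_\nu\|^2\le KN^{-\delta}$. By \eqref{eq:peak}, applied conditionally on $\tau$, the truncation is active for some pair $(\nu,q)$ with probability at most $1/N$. By \eqref{eq:identity} and Lemma~\ref{lem:product}, $\Pb(\sum_\nu F_{\nu,q}\ge1)\le2\exp(-cN^{\delta/2})$. A union bound over $q$ and Lemma~\ref{lem:dual} complete the proof.

\subsection{Failure}

Shifting $\Omega_\nu$ by $\tau$ preserves its law and conjugates $\bG_\nu$ by $\bm D$. Hence $\E(\bG_\nu+\lambda\bI)^{-1}$ is diagonal, and it does not depend on $\nu$. This proves the equality in \eqref{eq:sigma}.

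Put $F_\nu=\bu_\nu^H(\bG_\nu+\lambda\bI)^{-1}\bu_\nu\le\mu K/\lambda$. By \eqref{eq:unit}, $\sum_\nu\E F_\nu=\sigma$. Lemma~\ref{lem:product} then gives $\sum_\nu F_\nu>1$ with high probability.

Suppose that \eqref{eq:dual} has a solution. Parseval's identity gives $N\sum_\nu\|\bm z_\nu\|^2=\sum_{\nu,q}|v_{\nu,q}|^2\le N$. Let $\bm A$ have rows $\ba(t)^H$, $t\in\Omega_\nu$. Then $\bu_\nu=\bm A^H\bm z_\nu$ and $\bm A(\bm A^H\bm A+\lambda\bI)^{-1}\bm A^H\preceq\bI$, so $F_\nu\le\|\bm z_\nu\|^2$. Thus $\sum_\nu F_\nu\le1$ whenever the scene is a minimizer, which proves the proposition.

\section{Proof of Proposition~\ref{pro:main}}\label{app:main}

After renaming $\epsilon$, assume that $n\ge(2+2\epsilon)MK$, and put $L=\lceil(2+\epsilon)K\rceil$. Since $\eta\ge1/K$, we have $K\ge N^\delta$. We verify the hypotheses of Proposition~\ref{pro:success} with $\epsilon/4$ in place of $\epsilon$. The condition $m\ge(1+\epsilon/4)L$ holds for large $N$.

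Write $\bb_i=\ba(t_i)$ and $\bm\Sigma_i=\sum_{l\le i}\bb_l\bb_l^H$. Let $\E^{(i)}$ denote expectation given $t_1,\dots,t_i$.

\subsection{A Fourth Moment Bound}

The additive energy enters through the following estimate, whose proof is the Stein--Tomas argument \cite{tomas}.

\begin{lemma}\label{lem:four}
With $\kappa=6\eta^{1/3}$, every $\bw\in\C^K$ satisfies $\E_t|\ba(t)^H\bw|^4\le\kappa K\|\bw\|^4$.
\end{lemma}
\begin{proof}
Take norms and convolutions with respect to $\E_t$. The projection $T$ onto functions with spectrum in $S$ is convolution with $\phi=\sum_{k\in S}\chi_k$, and $\|\phi\|_4^4=\eta K^3$. Put $h=\eta^{1/3}K$. Write $\phi=\phi_0+\phi_1$, where $\phi_1$ is the part on which $|\phi|>h$. Then $\|\phi_1\|_1\le1$ and $\|\phi_1\|_2^2\le h$.

By Young's inequality, convolution with $\phi_1$ has norm at most $\sqrt h$ from $L^{4/3}$ to $L^4$. Convolution with $\phi_0$ has norm at most $h$ from $L^1$ to $L^\infty$, and at most $2$ on $L^2$. By interpolation its norm from $L^{4/3}$ to $L^4$ is at most $\sqrt{2h}$. Hence $\|T\|_{2\to4}^4=\|T\|_{4/3\to4}^2\le(1+\sqrt2)^2h\le6h$.
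\end{proof}

\subsection{A Lower Barrier}

The next lemma adapts the barrier method of \cite{bss,sv}. Besides a trace, we track the quadratic form at every time $t$.

\begin{lemma}\label{lem:barrier}
There is $\gamma=\gamma(\delta,\epsilon)>0$ such that, for large $N$, the following holds with probability at least $1-N^{-5}$. For all $0\le i\le L$,
\begin{equation}\label{eq:barrier}
\bm H_i:=\bm\Sigma_i+\Big(\frac{L-i}2-\gamma K\Big)\bI\succ0,\qquad \max_t\ba(t)^H\bm H_i^{-1}\ba(t)\le1-\frac\epsilon8 .
\end{equation}
\end{lemma}
\begin{proof}
Let $r=\lceil80/\delta\rceil$ and $\gamma=\epsilon/(16r)$. Put $\lambda_0=(1+\epsilon/4)K$ and $\lambda_{i+1}=\lambda_i-d_i$, where
\[
d_i=\tfrac12\ \text{ if }\lambda_i>\gamma K,\qquad d_i=\tfrac1{2r}\ \text{ if }-\gamma K<\lambda_i\le\gamma K,\qquad d_i=0\ \text{ otherwise}.
\]
The first two phases last at most $(2+3\epsilon/4)K+2\le L$ steps. Therefore $\lambda_L\le-\gamma K$, and so $\lambda_i\le(L-i)/2-\gamma K$. It suffices to prove \eqref{eq:barrier} with $\bm\Sigma_i+\lambda_i\bI$ in place of $\bm H_i$.

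Put $\bQ_i=(\bm\Sigma_i+\lambda_i\bI)^{-1}$. Stop at the first $i$ for which
\[
\max_t\ba(t)^H\bQ_i\ba(t)>1-\epsilon/8\qquad\text{or}\qquad\|\bQ_i\|>N^{\delta/10}/K .
\]
Before stopping we have $\|\bQ_i\|=o(1)$. So $\bQ=(\bm\Sigma_i+\lambda_{i+1}\bI)^{-1}$ satisfies $0\prec\bQ\preceq(1+o(1))\bQ_i$, and $\ba(t)^H\bQ\ba(t)\le1$ for all $t$. With $\bb=\bb_{i+1}$,
\begin{equation}\label{eq:Qstep}
\bQ-\bQ_i\preceq d_i\bQ^2,\qquad \bQ_{i+1}=\bQ-\frac{\bQ\bb\bb^H\bQ}{1+\bb^H\bQ\bb}\succ0 .
\end{equation}

\emph{The quadratic forms.} Fix $\ba=\ba(t)$, and put $Y=|\bb^H\bQ\ba|^2$. Then $\E^{(i)}Y=\|\bQ\ba\|^2\le\|\bQ\|$, and \eqref{eq:Qstep} gives
\[
\ba^H\bQ_{i+1}\ba-\ba^H\bQ_i\ba\le\tfrac12\big(\E^{(i)}Y-Y\big).
\]
By Lemma~\ref{lem:four}, $\E^{(i)}Y^2\le4\kappa N^{\delta/5}/K$. These bounds sum to at most $CN^{-2\delta/15}$ over all steps. Since $Y\ge0$, we have $\E^{(i)}\exp(x(\E^{(i)}Y-Y))\le\exp(x^2\E^{(i)}Y^2/2)$ for $x\ge0$. The form starts at $K/\lambda_0\le1-\epsilon/5$. By Ville's inequality, the stopped form exceeds $1-\epsilon/8$ with probability at most $\exp(-cN^{2\delta/15})$. We take a union bound over $t$.

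\emph{The norm.} Through the end of the first phase, $\|\bQ_i\|\le2/(\gamma K)$. Afterwards, convexity gives
\[
\tr\bQ^r-\tr\bQ_i^r\le rd_i\tr\bQ^{r+1}\le\tfrac12\tr\bQ^{r+1}.
\]
Write $\bQ_{i+1}=\bQ^{1/2}\bm X\bQ^{1/2}$, where $0\preceq\bm X\preceq\bI$. The Lieb--Thirring inequality and $\bm X^r\preceq\bm X$ give
\[
\tr\bQ_{i+1}^r\le\tr(\bQ^r\bm X)\le\tr\bQ^r-\tfrac12\bb^H\bQ^{r+1}\bb .
\]
Thus the stopped process $\tr\bQ_i^r$ is a supermartingale after the first phase. The norm condition causes a stop with probability at most $K(2/\gamma)^rN^{-r\delta/10}\le CN^{-7}$.
\end{proof}

\subsection{The Filter Bank}

Start from $\bR_0=\bI/L$, and define
\begin{equation}\label{eq:flow}
\bP_i=(\bR_i^{-1}-\bI)^{-1},\qquad \bR_{i+1}=\bP_i-\bP_i\bb_{i+1}\bb_{i+1}^H\bP_i,\qquad \omega_{i+1}=\frac1{1-\bb_{i+1}^H\bP_i\bb_{i+1}} .
\end{equation}
By the Sherman--Morrison formula,
\[
\bR_i^{-1}=(L-i)\bI+\sum_{l\le i}\omega_l\bb_l\bb_l^H .
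\]
Suppose that \eqref{eq:barrier} holds up to index $i$ and that $\omega_1,\dots,\omega_i\ge1$. Then $\bP_i^{-1}\succeq\bm H_i+(\gamma K-1)\bI$. By induction, as long as \eqref{eq:barrier} holds,
\begin{equation}\label{eq:Pbounds}
0\prec\bR_i\preceq\bP_i\preceq\frac CK\bI,\qquad \max_t\ba(t)^H\bP_i\ba(t)\le1,\qquad 1\le\omega_{i+1}\le\frac8\epsilon .
\end{equation}
Let $\mathcal G$ be the event of Lemma~\ref{lem:barrier}. On $\mathcal G$, the matrix $\bB=\bR_L[\omega_1\bb_1,\dots,\omega_L\bb_L]$ is a filter bank.

Fix $q\notin S$. All estimates below are uniform in $q$. Define the partial leakage and the residual by
\[
\bbe^{(i)}=\bR_i\sum_{l\le i}\omega_l\bb_l\chi_q(t_l),\qquad g_i(t)=\chi_q(t)-\ba(t)^H\bbe^{(i)} .
\]
We freeze all processes at the first index where \eqref{eq:barrier} fails. The one-step formulas below refer to steps before that index. On $\mathcal G$ we have $\bbe^{(L)}=\bbe_q$. Since $\sum_{l\le i}\omega_l\bb_l\bb_l^H\preceq\bR_i^{-1}$ and $\bR_i\preceq\bP_{i-1}$, we always have $\|\bbe^{(i)}\|^2\le\|\bR_i\|\sum_{l\le i}\omega_l\le C$.

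In one step, write $\bP=\bP_i$, $\bb=\bb_{i+1}$, $\bbe'=(\bI+\bP)\bbe^{(i)}$ and $g'(t)=\chi_q(t)-\ba(t)^H\bbe'$. Then $|g'-g_i|\le CK^{-1/2}$. From \eqref{eq:flow} we get $\bbe^{(i+1)}=\bbe'+\bP\bb\,g'(t_{i+1})$. The weight has cancelled the random denominator of ordinary recursive least squares. Since $\E_t\,\ba(t)g'(t)=-\bbe'$, we obtain
\begin{equation}\label{eq:mart}
\bbe^{(i+1)}=(\bI-\bP^2)\bbe^{(i)}+\bm\xi_i,\qquad \bm\xi_i=\bP\bb\,g'(t_{i+1})-\E^{(i)}\big[\bP\bb\,g'(t_{i+1})\big].
\end{equation}
Moving the regularizer so that a resolvent becomes nearly a martingale is the method of characteristics from random matrix theory; see, e.g., \cite{vsw}.

We also use the kernel $\Gamma(t,t')=\ba(t)^H\bP\ba(t')$. Its modulus is symmetric, and \eqref{eq:Pbounds} gives
\begin{equation}\label{eq:kernel}
|\Gamma|\le1,\qquad \E_{t'}|\Gamma(t,t')|^2=\|\bP\ba(t)\|^2\le C/K .
\end{equation}

\subsection{The Peak Leakage}

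Fix $r\ge2$. By \eqref{eq:mart}, $g_{i+1}(t)-g_i(t)=-\ba(t)^H\bm\xi_i+O(K^{-3/2})$. For $s\in\{2,r\}$, \eqref{eq:kernel} gives
\[
\E^{(i)}|\ba(t)^H\bm\xi_i|^s\le2^s\,\E_{t'}\big[|\Gamma(t,t')|^2(1+|g_i(t')|)^s\big].
\]
We use the inequality $|x+y|^r\le|x|^r+r|x|^{r-2}\Re(\bar xy)+C_r(|x|^{r-2}|y|^2+|y|^r)$, followed by Young's inequality. Since $\bm\xi_i$ is centered,
\[
\E^{(i)}|g_{i+1}(t)|^r\le|g_i(t)|^r+\frac{C_r}K\big(1+|g_i(t)|^r\big)+C_r\,\E_{t'}\big[|\Gamma(t,t')|^2|g_i(t')|^r\big].
\]
Average over $t$, and apply \eqref{eq:kernel} with the two variables exchanged. This shows that $1+\E\,\E_t|g_i|^r$ grows by a factor of at most $1+C_r/K$ in each step. Since $|g_0|=1$ and $L\le4K$,
\begin{equation}\label{eq:Lr}
\max_{i\le L}\E\,\E_t|g_i(t)|^r\le C_r .
\end{equation}

Take $r=56/\delta$. Markov's inequality and a union bound give $\max_{i,t}|g_i(t)|\le N^{\delta/8}$, except with probability $CN^{-5}$. Until this bound is violated, a fixed unit vector $\bw$ satisfies
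\[
|\bw^H\bm\xi_i|\le CN^{\delta/8}K^{-1/2},\qquad \E^{(i)}|\bw^H\bm\xi_i|^2\le CN^{\delta/4}\|\bP\bw\|^2\le CN^{\delta/4}K^{-2}.
\]
By \eqref{eq:mart}, $\bw^H\bbe^{(L)}=\sum_i\bw^H\bm\xi_i+O(1/K)$. Freedman's inequality for the stopped sum bounds the probability in \eqref{eq:peak} by $CN^{-5}+4\exp(-cN^{\delta/8})$. This proves \eqref{eq:peak}.

\subsection{The Mean Leakage}

Put
\[
\rho_i(t)=\|\bR_i\ba(t)\|^2,\qquad \bar\rho_i=\frac1{L^2/K-i},\qquad \Delta_i(t)=\rho_i(t)-\bar\rho_i ,
\]
where $\Delta_i$ is frozen with the other processes. Then $\Delta_0=0$, $\bar\rho_i=O(1/K)$ and $\bar\rho_{i+1}-\bar\rho_i=\bar\rho_i^2+O(K^{-3})$. Since $\bP-\bR_i=\bP\bR_i$, we also have $\|\bP\ba(t)\|^2=\rho_i(t)+O(K^{-2})$. We claim that
\begin{equation}\label{eq:Delta}
D_i:=\big(\E\,\E_t\Delta_i(t)^2\big)^{1/2}=o(1/K)\quad\text{uniformly in }i\le L .
\end{equation}

Fix $\ba=\ba(t)$, and put $\bm\zeta=\bP\bb(\bb^H\bP\ba)-\bP^2\ba$. This vector is centered and has norm $O(K^{-1/2})$. By \eqref{eq:flow}, $\bR_{i+1}\ba=\bR_i\ba-\bm\zeta-\bP^2\bR_i\ba$. Hence
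\[
\rho_{i+1}(t)-\rho_i(t)=-2\Re(\ba^H\bR_i\bm\zeta)+\|\bm\zeta\|^2+O(K^{-3}).
\]
The conditional mean of the right side is $\E_{t'}[|\Gamma(t,t')|^2\rho_i(t')]+O(K^{-3})$. Therefore
\begin{equation}\label{eq:drift}
\E^{(i)}\Delta_{i+1}(t)-\Delta_i(t)=\bar\rho_i\Delta_i(t)+\E_{t'}\big[|\Gamma(t,t')|^2\Delta_i(t')\big]+O(K^{-3}).
\end{equation}
By \eqref{eq:kernel} and Schur's test, the linear operator acting on $\Delta_i$ in \eqref{eq:drift} has norm at most $C/K$ on $L^2(\Z_N)$.

For the fluctuations, Lemma~\ref{lem:four} and the Cauchy--Schwarz inequality give
\begin{align*}
\E^{(i)}|\ba^H\bR_i\bm\zeta|^2&\le\kappa K\|\bP\bR_i\ba\|^2\|\bP\ba\|^2\le C\kappa K^{-3},\\
\E^{(i)}\|\bm\zeta\|^4&\le CK^{-2}\cdot\kappa K\|\bP\ba\|^4\le C\kappa K^{-3}.
\end{align*}
So the martingale part of $\Delta_i(t)$ has variance at most $C\kappa K^{-2}$. It follows that
\[
D_i\le\frac{C\sqrt\kappa}K+\frac C{K^2}+\frac CK\sum_{l<i}D_l .
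\]
Since $\kappa\to0$, Gronwall's inequality proves \eqref{eq:Delta}.

Finally, \eqref{eq:mart} gives
\[
\E^{(i)}\|\bbe^{(i+1)}\|^2\le\|\bbe^{(i)}\|^2+\E_t\big[\|\bP\ba(t)\|^2|g'(t)|^2\big].
\]
Here $\E_t|g'|^2=1+\|\bbe'\|^2=1+\|\bbe^{(i)}\|^2+O(1/K)$. By \eqref{eq:Delta} and \eqref{eq:Lr} with $r=4$, replacing $\|\bP\ba(t)\|^2$ by $\bar\rho_i$ changes the expectation by $o(1/K)$. Thus
\[
1+\E\|\bbe^{(i+1)}\|^2\le(1+\bar\rho_i)\big(1+\E\|\bbe^{(i)}\|^2\big)+o(1/K).
\]
The product of the factors telescopes:
\[
\prod_{i<L}(1+\bar\rho_i)=\frac{L^2/K+1}{L^2/K-L+1}\le\frac L{L-K}.
\]
We conclude that
\[
\E\|\bbe_q\|^2\le\frac K{L-K}+o(1)\le\frac1{1+\epsilon}+o(1)\le1-\frac\epsilon4 .
\]
This is the required form of \eqref{eq:mean}, and Proposition~\ref{pro:success} gives part i).

\section{Proof of Proposition~\ref{pro:energy}}\label{app:energy}

The bound $2MK$ comes from Jensen's inequality for leverage scores, as in the analysis of least squares in \cite{mourtada}. The additional term comes from showing that additive energy forces these scores to fluctuate.

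Take $\lambda=K\sqrt\mu$. By Proposition~\ref{pro:failure}, it suffices to show that $\liminf\sigma>1$. The set $\Omega_0$ is the support of a uniform Poisson process $\Pi$ of total mean $m'=-N\log(1-m/N)$. Since $m/N\le1/M\le\mu$, we have $m'=(1+o(1))m$. Put
\[
\bR=\Big(\sum_{t\in\Pi}\ba(t)\ba(t)^H+\lambda\bI\Big)^{-1},\qquad s(t)=\ba(t)^H\bR\ba(t),\qquad s=s(0),\qquad \vartheta=\frac{m'}K .
\]
All the $s(t)$ have the same law, and $\E\tr\bR=\E s\le\sigma$. Suppose that $\E s\le1+o(1)$ along a subsequence. We show that $\vartheta\ge2+\eta/200-o(1)$, which contradicts the hypothesis on $n$. That hypothesis also gives $\vartheta\le2.01$ for large $N$.

The formulas of Mecke and Sherman--Morrison give $K-\lambda\E s=\E\sum_{t\in\Pi}s(t)=m'\,\E[s/(1+s)]$. Also
\[
\frac s{1+s}=\frac12+\frac{s-1}4-\frac{(s-1)^2}{4(1+s)} .
\]
With $V=\E[(s-1)^2/(1+s)]$, we get $1-o(1)\le\vartheta(\frac12-\frac V4)$. Hence
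\begin{equation}\label{eq:theta}
\vartheta\ge2+V-o(1).
\end{equation}

It remains to bound $V$ from below. Put $W(t)=|\ba(0)^H\ba(t)|^2/K^2$, so that $\E_tW=1/K$ and $\E_tW^2=\eta/K$. The variable $Z=\sum_{t\in\Pi}W(t)-\vartheta$ satisfies $\E Z=0$, $\E Z^2=\vartheta\eta$ and $Z\ge-\vartheta$. Adding a point at $t$ decreases $s$ by $|\ba(0)^H\bR\ba(t)|^2/(1+s(t))$. Mecke's formula and the Cauchy--Schwarz inequality therefore give
\[
\E[(1-s)Z]=m'\,\E_t\Big[W(t)\,\E\frac{|\ba(0)^H\bR\ba(t)|^2}{1+s(t)}\Big]\ge\frac{m'}{1+\E s}\,\E_t\Big[W(t)\,|\ba(0)^H(\E\bR)\ba(t)|^2\Big].
\]
The matrix $\E\bR$ is diagonal, and by Jensen's inequality its entries are at least $1/(m'+\lambda)$. Expanding the last average in characters gives one positive term for each additive quadruple in $S$. The average is thus at least $\eta K/(m'+\lambda)^2$, and
\[
\E[(1-s)Z]\ge(1-o(1))\frac\eta{2\vartheta}.
\]

We now bound the same quantity from above. When $s\le3$, we have $(s-1)^2\le4(s-1)^2/(1+s)$. When $s>3$, we have $(1-s)Z\le\vartheta(s-1)\le2\vartheta(s-1)^2/(1+s)$. Hence
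\[
\E[(1-s)Z]\le2\sqrt{\vartheta\eta V}+2\vartheta V .
\]
So $x=\sqrt{\vartheta V/\eta}$ satisfies $x+x^2\ge(1-o(1))/(4\vartheta)\ge0.124$. This forces $x\ge0.11$, and so $V\ge\eta/200$. Together with \eqref{eq:theta}, this completes the proof.

\section{Proof of Proposition~\ref{pro:clutter}}\label{app:clutter}

Shifting all Doppler bins multiplies every echo by a known phase. We may therefore assume that the band starts at bin $0$.

\subsection{Failure}

If $K_0\le K/2$, Proposition~\ref{pro:energy} applies. So let $K_0>K/2$, and take $\lambda=KN^{-\delta/2}$. We show that $\sigma\to\infty$ in \eqref{eq:sigma}. Every nonzero $f$ with spectrum in $S$ satisfies
\begin{equation}\label{eq:var}
\ba(0)^H(\bG_0+\lambda\bI)^{-1}\ba(0)\ge\frac{|f(0)|^2}{\sum_{t\in\Omega_0}|f(t)|^2+\lambda\E_t|f(t)|^2}.
\end{equation}
We build $f$ from a generalized Faber polynomial \cite{suetin} of a circular arc.

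\emph{A conformal map.} Put $d=\lfloor(1-\epsilon/8)K_0\rfloor$ and $\alpha=\delta\log N/(8d)\to0$. Identify $t$ with $z=e^{j\varphi}$, where $\varphi=2\pi t/N\in(-\pi,\pi]$. Define $\omega$ in the closed unit disc by
\[
\frac12\Big(\omega+\frac1\omega\Big)=j\tan(\alpha/2)\,\frac{z+1}{z-1}.
\]
On the unit circle, the right side equals $1/y$, where $y=\tan(\varphi/2)/\tan(\alpha/2)$. Thus $|\omega|=1$ when $|\varphi|\ge\alpha$. When $|\varphi|<\alpha$, we have $\omega=\omega(t)=y/(1+\sqrt{1-y^2})\in(-1,1)$, and $t=0$ corresponds to $\omega=0$.

The point $z=\infty$ corresponds to $\omega_\infty=-j\varrho$, where $\log(1/\varrho)=\operatorname{arsinh}\tan(\alpha/2)=(1+o(1))\alpha/2$. Define
\[
\Phi(\omega)=\frac{1-\bar\omega_\infty\omega}{\omega-\omega_\infty},\qquad F(\omega)=\Phi(\omega)^d\prod_{t\in\Omega_0,\ |\varphi|<\alpha}\frac{\omega-\omega(t)}{1-\omega(t)\omega}.
\]
Then $|F|=1$ on $|\omega|=1$, and $|F|\le1$ at every sample. For $\omega\in(-1,1)$, we have $|\Phi|^2=(1+\varrho^2\omega^2)/(\omega^2+\varrho^2)\le\varrho^{-2}$. So $|F|^2\le\varrho^{-2d}=N^{\delta/8+o(1)}$ at every $t$.

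\emph{Approximation by a polynomial.} The map $w=\Phi(\omega)$ sends the disc onto its exterior. In this variable, $F=\sum_{l\le d}c_lw^l$ for $|w|\ge1$. Put $P(w)=\sum_{l=0}^dc_lw^l$. The $L^1$ norm of the Dirichlet kernel gives $|P|\le C\log N$ on $|w|=1$. By the maximum principle, $|P|\le C\log N$ for $|w|\le1$, and $|F-P|\le C\log N$ for $|w|\ge1$.

The rational function $f_0=P(\Phi(\omega))+P(\Phi(1/\omega))$ is invariant under $\omega\mapsto1/\omega$, so it is a rational function of $z$. Its only pole is at $z=\infty$, and has order at most $d$. Thus $f_0$ is a polynomial in $z$ of degree at most $d$. Since $|\Phi(1/\omega)|\le1$ for $|\omega|\le1$, we have $|f_0-F|\le C\log N$ there.

\emph{The test function.} Put $f=f_0f_1$, where $f_1=(K_0-d)^{-1}\sum_{0\le l<K_0-d}z^l$. Then $f$ has spectrum in $S$. We have $|f_1|\le1$, with equality at $t=0$, and $\E_t|f_1|^2=1/(K_0-d)\le C/K$. Hence $\lambda\E_t|f|^2=o(1)$.

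The sum $\sum_{t\in\Omega_0}|f_1(t)|^2$ has independent terms in $[0,1]$ and a bounded mean. It is therefore at most $\log N$, except with probability $C/N$. Outside that event, the denominator in \eqref{eq:var} is at most $C\log^3N$. The exceptional event contributes $o(1)$ to $\E|F(0)|^2$. Consequently
\begin{equation}\label{eq:sigmalow}
\sigma\ge\frac{\frac12\E|F(0)|^2-C\log^2N}{C\log^3N}.
\end{equation}

By independence,
\[
\E|F(0)|^2=\varrho^{-2d}\prod_{t:\,|\varphi|<\alpha}\Big(1-\frac mN\big(1-\omega(t)^2\big)\Big).
\]
Here $m/N\to0$, and the number of factors is $(1+o(1))N\alpha/\pi\to\infty$. Also
\[
\int_{-1}^1(1-\omega^2)\,\mathrm dy=\int_{-1}^1\frac{2\sqrt{1-y^2}}{1+\sqrt{1-y^2}}\,\mathrm dy=8-2\pi .
\]
A Riemann sum now gives
\[
\log\E|F(0)|^2=\alpha\Big(d-\frac{4-\pi}\pi\,m+o(K_0)\Big)\ge c\log N,
\]
because $\frac{4-\pi}\pi m\le(1-\epsilon/4)K_0$. By \eqref{eq:sigmalow}, $\sigma\to\infty$, and Proposition~\ref{pro:failure} gives i).

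\subsection{Success}

We construct a filter bank from two independent batches of $L_0=\lceil\vartheta K\rceil$ uniform times. Here $\vartheta$ is a large absolute constant times $1/\delta$. The constants $C_1,C_2$ below are absolute.

\emph{Local interpolation.} Use the variable $x=2\pi Kt/N$ on a circle of length $2\pi K$. Cut the circle into $140K$ cells of length $h=2\pi/140<1/(8e)$. Since $N/K\ge M\to\infty$, a uniform time falls in a given cell with probability at least $1/(280K)$.

For a cell $l$, let $r_l$ be the least $r\in\{1,\dots,K\}$ such that at least $r$ of the $2r$ cells $l,l+2,\dots,l+4r-2$ contain a time from the first batch. Put $r_l=\infty$ if there is no such $r$. A union bound over sets of $r$ empty cells gives
\begin{equation}\label{eq:rl}
\Pb(r_l>r)\le\big(4e^{-\vartheta/280}\big)^r,\qquad1\le r\le K .
\end{equation}
Let $\mathcal G$ be the event that all $r_l$ are finite. Then $\Pb(\mathcal G^c)\le140K2^{-K}\le N^{-3}$.

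Work on $\mathcal G$. Let $f$ have spectrum in $S$, and fix $t$, with coordinate $x_0$. Put
\[
F(x)=f(x)\cdot\frac1K\sum_{k=0}^{K-1}e^{-jk(x-x_0)/K}.
\]
The second factor equals one at $x_0$, and it is at most $\min\{1,\pi/\operatorname{dist}(x,x_0)\}$ in modulus. All angular frequencies of $F$ lie in $[-1,1]$. Bernstein's inequality for trigonometric polynomials gives $\|F^{(r)}\|_\infty\le\|F\|_\infty$ for every $r$.

Suppose that $|F|$ is largest in cell $l$, and put $r=r_l$. Choose $r$ samples, one from each of $r$ occupied cells in the definition of $r_l$. They are $h$-separated, and together with cell $l$ they lie in an interval of length $4rh$. Apply Lagrange interpolation at these samples. On this interval the remainder is at most $(4rh)^r\|F\|_\infty/r!\le\|F\|_\infty/2$. The moduli of the basis polynomials sum to at most $(8r)^{r-1}/(r-1)!\le(8e)^r$. So $\|F\|_\infty$ is at most $2(8e)^r$ times the largest value of $|F|$ at the chosen samples.

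Let $d(l,t)$ be the cyclic distance, counted in cells, from cell $l$ to the cell of $t$. At the chosen samples, the second factor of $F$ is $O(r/(1+d(l,t)))$. We obtain
\begin{equation}\label{eq:Lambda}
|f(t)|\le\Lambda(t)\max_{i\le L_0}|f(t_i)|,\qquad \Lambda(t)=\max_l\frac{C_1^{r_l}}{1+d(l,t)} .
\end{equation}
For $2\le p\le48/\delta$, our choice of $\vartheta$ gives $4C_1^pe^{-\vartheta/280}\le1/2$. Bounding the maximum by a sum and using \eqref{eq:rl}, we get $\E[\Lambda(t)^p;\mathcal G]\le C_2^p$. In particular, on $\mathcal G$ we have $\max_t\Lambda(t)\le N^{\delta/8}$, except with probability $CN^{-5}$.

By \eqref{eq:Lambda} and the Hahn--Banach theorem, there are weights $w_i(t)$ with $\sum_i|w_i(t)|\le\Lambda(t)$, such that $f(t)=\sum_iw_i(t)f(t_i)$ for all $f$ with spectrum in $S$. Then
\[
\bB_0\bm y=\E_t\Big[\ba(t)\sum_{i\le L_0}w_i(t)y_i\Big]
\]
is a filter bank. By Bessel's inequality, its leakage $\bbe^0_q$ satisfies $\|\bbe_q^0\|^2\le\E_t\Lambda(t)^2$. The $L^1$ norm of the Dirichlet kernel gives $|\ba(t)^H\bbe_q^0|\le C\log N\max_{t'}\Lambda(t')$.

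\emph{Reducing the leakage.} We use the second batch for one correction step, in the manner of the golfing scheme \cite{gross}:
\[
\bB\bm y=\bB_0\bm y+\frac1{L_0}\sum_{i=L_0+1}^{2L_0}\ba(t_i)\big(y_i-\ba(t_i)^H\bB_0\bm y\big).
\]
This is again a filter bank. With $g(t)=\chi_q(t)-\ba(t)^H\bbe^0_q$, its leakage is
\[
\bbe_q=\frac1{L_0}\sum_{i=L_0+1}^{2L_0}\big(\ba(t_i)g(t_i)-\E_t[\ba(t)g(t)]\big).
\]
Given the first batch, the summands are independent and centered. Hence $\E\|\bbe_q\|^2\le(1+C_2^2)/\vartheta\le1/2$.

When $\max_t\Lambda(t)\le N^{\delta/8}$, we have $|g|\le CN^{\delta/8}\log N$. For a unit vector $\bw$, the terms of $\bw^H\bbe_q$ are then bounded by $CK^{-1/2}N^{\delta/8}\log N$, and their variances sum to at most $CK^{-1}N^{\delta/4}\log^2N$. Freedman's inequality gives \eqref{eq:peak}. Proposition~\ref{pro:success}, with $L=2L_0$ and $\epsilon=1/2$, proves ii).

\end{document}
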